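# Round Complexity of Private and Distributionally Robust Federated Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A fault classifier trained across several industrial sites must protect individual records, and every round of communication is costly. Hernandez, Ibrahim and Gebraeel (2026) train a Wasserstein-robust classifier under differential privacy, with an error bound of order $T^{-1/2}+N^{-1}$ after $T$ rounds with $N$ records per client. We ask how far the dependence on $T$ can be improved by any private protocol, with unlimited messages and computation. Consider binary or one-vs-all models with an $\ell_p$ transport cost, $1<p<\infty$, and expensive label changes. In sufficiently large polylogarithmic dimension, and up to logarithmic factors, the optimal error is $N^{-1/2}$ after one round and $N^{-e_T}$ after $T\ge2$ rounds, where
$$e_T=\min\Big\{1,\;p-\frac{2p-1}{4}\Big(\frac{p}{p+1}\Big)^{T-2}\Big\}.$$
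Two rounds therefore reach error $1/N$ exactly when $p\ge3/2$, and every larger integer is the exact round complexity for some $p$. For the native Crammer–Singer model with three or more classes, no constant number of rounds suffices under any $\ell_p$ cost. The same holds for two classes when the label cost is below 2, a threshold that is sharp for the Euclidean cost.

## 1 Introduction

An equipment manufacturer that diagnoses faults for several customers can rarely pool their sensor records. Hernandez et al. (2026) address this problem with a federated multiclass classifier that is robust to Wasserstein perturbations of features and labels. Their clients exchange noisy updates, so each record is protected by differential privacy (DP). With the total privacy budget fixed, their bound on an augmented objective gap and consensus error has order $T^{-1/2}+N^{-1}$. It reaches its privacy floor $1/N$ only after about $N^2$ rounds.

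Without privacy, one round suffices, because clients can send their data. When messages are unrestricted, any need for further rounds is thus caused by privacy alone. We show that the number of rounds depends sharply on the modeling choices of Hernandez et al.: the transport norm, the label cost, and the use of a native multiclass loss in place of one-vs-all (OvA).

Three lines of earlier work are relevant. The first develops private federated algorithms without a trusted server. Lowy and Razaviyayn (2023) and Gao et al. (2024) obtain optimal risk with polynomially many rounds. Gao et al. also note that the available round lower bounds do not cover their private algorithms. In low dimension, noisy cutting-plane methods use a number of rounds polynomial in the dimension and $\log N$ (Feldman et al., 2017).

The second line concerns interaction when each user holds one record. It includes the separations of Kasiviswanathan et al. (2011) and Joseph et al. (2019), and the one-round lower bound for linear models of Dagan and Feldman (2020). For parties holding many records, McGregor et al. (2010) prove lower bounds through randomness extraction, and Auddy et al. (2026) study interaction in vertically partitioned regression.

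The third line identifies Wasserstein robustness with norm regularization (Shafieezadeh-Abadeh et al., 2019). A norm is linear along rays, so it does not make the objective strongly convex. However, every hinge crosses these rays transversally. This observation drives our algorithm, and the remaining flat direction drives our lower bound.

**Contributions.**

1. We give a private protocol for the binary and OvA robust models that reaches the privacy floor in a constant number of rounds.
2. We prove a matching lower bound for every fixed $T$ and every $1<p<\infty$, against all private protocols.
3. We prove that a third class, or cheap label changes, rules out every constant number of rounds.

Section 2 fixes the model. Sections 3–6 develop and analyze the protocol, Section 7 gives the lower bounds, and Section 8 concludes. The longer proofs are in Appendix A.

## 2 Problem Setup and Preliminaries

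### 2.1 Problem Setup

Each of $G\ge2$ clients holds $N$ records $(x,y)$, with $x\in\mathbb R^P$, $\|x\|_2\le1$ and $y\in[K]$. We write $\operatorname{avg}$ for the average over all $GN$ records. A model $M$ has rows $M_1,\dots,M_K$ and Crammer–Singer loss
$$\ell_{\rm CS}(M;x,y)=\max_k\{\langle M_k-M_y,x\rangle+\mathbf 1[k\ne y]\}.$$

A *$T$-round protocol* lets every client send one message per round. The message may depend on the client's data and coins, public coins, and all messages from earlier rounds. The server computes $\widehat M$ from the transcript, which includes the public coins.

### 2.2 Distributionally Robust Learning

Each client has a Wasserstein ball of radius $r$ for the cost $\|x-x'\|_p+\kappa\mathbf 1[y\ne y']$. Let $q$ be conjugate to $p$, and put $\phi(M)=\max_{i,j}\|M_i-M_j\|_q$. By Proposition 1 of Hernandez et al., the robust objective with uniform client weights is $F=\frac1G\sum_gF_g$, where
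$$F_g(M)=\min_{\lambda\ge\phi(M)}\Big\{r\lambda+\frac1N\sum_{(x,y)\text{ at }g}\max_{y'}\big(\ell_{\rm CS}(M;x,y')-\kappa\lambda\mathbf 1[y'\ne y]\big)\Big\}.\tag{1}$$
We assume $0<r\le\min\{1,\kappa\}/5$. Put $R=\max_{\|x\|_2\le1}\|x\|_p$. Then $1\le R\le\sqrt P$, and $R=1$ for $p\ge2$.

### 2.3 Differential Privacy

A protocol is *private* if its transcript $\Pi$ satisfies $\Pr_D[\Pi\in E]\le e^\epsilon\Pr_{D'}[\Pi\in E]+\delta$ for all events $E$ and all datasets $D,D'$ differing in one record. Define
$$\mathcal E_T=\inf_{\text{private $T$-round protocols}}\ \sup_{\text{datasets}}\ \mathbb E\big[F(\widehat M)-\min F\big].$$

We fix $G,K,T,p,r$ and $\epsilon\in(0,1]$, and assume that $N$ is large and $0<\delta\le N^{-3}$. Constants may depend on the fixed parameters. The notation $A\lesssim B$ means $A\le C(P\ln(N/\delta))^CB$.

We use the following result of Ghazi et al. (2025, Theorem 3.1). Let $\mathcal Q$ be a finite family of counting queries on a finite domain $\mathcal X$, and let $0<\zeta<1/2$. There is an $(\epsilon,\delta)$-DP mechanism, PREM, that with probability $1-\eta$ estimates every count $Q$ within
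$$\zeta Q+\tilde O\Big(\frac{(\log N\log(1/\delta))^{3/2}\log^{1/2}|\mathcal X|\,\log(|\mathcal Q|/\eta)}{\zeta\epsilon}\Big).$$

For a real-valued query $f$, approximate its positive and negative parts by $N$ threshold indicators each, with weight $\max|f|/N$. Apply PREM at every client and average the results. If $\zeta\ge1/N$ and $\log|\mathcal X|,\log|\mathcal Q|\lesssim1$, then with probability $1-O(1/N)$ every $\operatorname{avg}f$ is estimated with error
$$\lesssim\ \zeta\operatorname{avg}|f|+\frac{\max_{\mathcal X}|f|}{\zeta N}.\tag{2}$$

## 3 Geometry of the Binary Robust Formulation

In Sections 3–6, let $K=2$, $1<p<\infty$ and $\kappa\ge2R$. Set $w=M_1-M_2$. Represent a record by $a=x$ for label 1 and $a=-x$ for label 2, and put $m_a(w)=1-\langle a,w\rangle$.

Changing a label raises the loss by at most $2R\|w\|_q\le\kappa\lambda$. Hence (1) becomes
$$F(w)=r\|w\|_q+\operatorname{avg}\,m_a(w)_+.\tag{3}$$
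Since $F(0)=1$, all minimizers lie in $\mathcal B=\{w:\|w\|_q\le1/r\}$.

Let $\bar p=\min\{p,2\}$ and $\bar q=\max\{q,2\}$. Define the midpoint gap
$$J(w,w')=F(w)+F(w')-2F\big(\tfrac{w+w'}2\big).$$
A finite set $S\subset\mathcal B$ is *$\Delta$-flat* if, for a publicly known factor $1\le\Lambda\lesssim1$,
$$J(w,w')\le\Lambda\Delta^{\bar q-1}(\Delta+\|w-w'\|_q)\qquad\text{for all }w,w'\in S.$$
Above scale $\Delta$, such a set runs almost radially, so each hinge hyperplane meets only a short part of it.

**Lemma 1 (Few crossings).** *Let $S$ be $\Delta$-flat. There is a public scale $\Delta\le\ell_0\lesssim\Delta$ with the following property. For every $\ell\ge\ell_0$ and every record $a$, an $\ell$-separated subset of $S$ has at most $1+128R/r$ points $c$ with $|m_a(c)|\le8R\ell$.*

*Proof.* See Appendix A.1. ∎

We now organize $S$ into a tree. Use the scales $\ell=\ell_0,2\ell_0,\dots$, stopping at the first one above $2/r$. At each scale, choose a maximal $\ell$-separated set of centers in $S$. The *patch* of a center $c$ is $U=\{w\in S:\|w-c\|_q\le2\ell\}$.

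The top scale has one patch. Every other patch lies in a patch of the next scale, which we fix as its parent. Any two points of $S$ at distance at most $\ell$ share a patch of scale $\ell$.

In each patch, choose a simplex with vertices in $U$ and maximum volume in the affine hull of $U$. This is a barycentric spanner (Awerbuch and Kleinberg, 2004). For a record $a$, let $w_a$ be a vertex maximizing $|m_a|$, and set
$$\sigma_U(a)=\mathbf 1[m_a(w_a)>0],\qquad b_{U,a}(w)=m_a(w)_+-\sigma_U(a)m_a(w).$$
With $A_U=\operatorname{avg}[\sigma_U(a)(1,a)]$, the objective splits into a public norm, an affine part and a remainder:
$$F(w)=r\|w\|_q+\langle A_U,(1,-w)\rangle+\operatorname{avg}b_{U,a}(w).\tag{4}$$

**Lemma 2 (Small remainders).** *Let $S$ be $\Delta$-flat and let $U$ have scale $\ell$. Each $b_{U,a}$ is $R$-Lipschitz in $\|\cdot\|_q$. On the convex hull of $U$,*
$$0\le b_{U,a}\le4R\ell,\qquad\operatorname{avg}b_{U,a}\lesssim\Delta^{\bar q-1}\ell.$$

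*Proof.* See Appendix A.2. ∎

## 4 DP Federated Pruning Algorithm

The server maintains a set of candidates. It discards a candidate when moving halfway toward another one demonstrably lowers the objective. Define
$$\beta_0=1,\qquad\beta_t=\frac12\Big(\frac{\bar p}{\bar p+1}\Big)^{t-1}\ \ (t\ge1),\qquad e_T=\min\big\{1,\ \bar p-(\bar p-\tfrac12)\beta_{T-1}\big\}.$$
Thus $e_1=1/2$, and for $T\ge2$ this agrees with the formula in the abstract.

Clients first round features toward zero to multiples of $1/(NP)$. This changes $F$ by $O(1/N)$ on $\mathcal B$, so we may work with the rounded data. Let $S_0\subset\mathcal B$ be an $N^{-2}/(1+R)$-net with $\log|S_0|\lesssim1$. It contains a point $w^\circ$ with $F(w^\circ)\le\min F+N^{-2}$.

**Algorithm 1.** For $t=1,\dots,T$:

1. **Targets.** If $t<T$, the targets are $F(\frac{w+w'}2)-F(w)$ for all $w,w'\in S_{t-1}$, and $\zeta=N^{-\beta_t}$. If $t=T$, the targets are $F(w)$ for all $w\in S_{T-1}$, and $\zeta=N^{-\beta_{T-1}/2}$.
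2. **Client update for $t=1$.** Estimate the hinge part of every target with PREM.
3. **Client update for $t\ge2$.** Build the tree of $S_{t-1}$, using the scale that Lemmas 1 and 4 specify. Release the local share of $A_U$ at the root, and of every $A_U-A_{\mathrm{parent}(U)}$, with the Laplace mechanism. Split each target by (4), using a smallest-scale patch containing its points. Estimate the remainders with PREM.
4. **Server update.** If $t<T$, let $\mathrm{err}(w,w')$ be the public error bound of Lemma 4. Keep $w$ in $S_t$ if its estimated target is at least $-\mathrm{err}(w,w')-N^{-2}$ for every $w'$. If no point survives, output $0$. If $t=T$, output the candidate with the smallest estimated objective.

Every mechanism receives budget $(\epsilon/2T,\delta/2T)$. The Laplace noise is calibrated to the exact sensitivity, which is computable from the public tree. Releasing differences along a tree follows the idea of Dwork et al. (2010).

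## 5 Differential Privacy Guarantees

There may be many patches, but a single record affects few of the released differences.

**Lemma 3 (Sensitivity of the affine parts).** *If $S$ is $\Delta$-flat with $\Delta\ge1/N$, the Laplace release has $\ell_1$-sensitivity $\lesssim1/N$. With probability $1-O(1/N)$, it determines every $A_U$ with error $\lesssim1/N$.*

*Proof.* Let $U$ have center $c$ and scale $\ell$. If $\sigma_U(a)\ne\sigma_{\mathrm{parent}(U)}(a)$, then $m_a$ takes both a positive and a nonpositive value on the parent. The parent has diameter at most $8\ell$, so $|m_a(c)|\le8R\ell$. By Lemma 1, this happens for $O(R/r)$ patches at each of the $O(\log N)$ scales, which bounds the sensitivity. The error bound follows from a union bound on the Laplace variables and summation along paths from the root. ∎

**Theorem 1 (Privacy).** *Algorithm 1 is $(\epsilon,\delta)$-DP.*

*Proof.* A record enters at most $2T$ adaptively chosen mechanisms. Each is private whether or not the current set is flat, so basic composition applies. ∎

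## 6 Convergence Analysis

We first describe the progress made in one round. Put $g_t=N^{\beta_t-1}$ and $\Delta_t=g_t^{\bar p-1}$, so that $g_t=\Delta_t^{\bar q-1}$.

**Lemma 4 (One-round progress).** *With probability $1-O(1/N)$, the following hold for all $1\le t<T$. The targets of round $t$ are estimated within a public bound*
$$\mathrm{err}(w,w')\lesssim g_t(\Delta_t+\|w-w'\|_q).$$
*Moreover, $S_t$ contains $w^\circ$ and is $\Delta_t$-flat.*

*Proof.* See Appendix A.3. ∎

**Theorem 2 (Upper bound).** *For $K=2$, $1<p<\infty$ and $\kappa\ge2R$, we have $\mathcal E_T\lesssim N^{-e_T}$.*

*Proof.* See Appendix A.4. ∎

## 7 Lower Bounds

No protocol improves the exponent of Algorithm 1.

**Theorem 3 (Matching lower bound).** *Under the assumptions of Theorem 2, if $P\ge(\ln N)^{3T}$, then $\mathcal E_T\ge N^{-e_T}(\ln N)^{-C}$.*

*Proof.* See Appendix A.6. ∎

The advantage comes from the curvature of the norm. A third row can move without changing $\phi(M)$. Likewise, an adversary that spends its whole budget on labels removes the norm from the objective. Either change destroys the advantage.

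**Theorem 4 (Three classes or cheap labels).** *Let $1\le p\le\infty$ and $P\ge(\ln N)^{3T}$. Suppose that $K\ge3$, or that $K=2$ and $\kappa<2$ is fixed. Then*
$$\mathcal E_T\ge N^{-1+2^{-T}}(\ln N)^{-C}.$$

*Proof.* See Appendix A.7. ∎

Suppose that $P$ and $\ln(1/\delta)$ are polylogarithmic in $N$, with $P$ as large as these theorems require. In the setting of Theorems 2 and 3, the number of rounds needed for error $\tilde O(1/N)$ is then exactly
$$T^*(p)=2+\left\lceil\frac{\max\{0,\ \ln\frac{2p-1}{4(p-1)}\}}{\ln(1+1/p)}\right\rceil.$$
The table lists some error exponents.

| Model | $T=1$ | $T=2$ | $T=3$ | $T=4$ |
|---|---|---|---|---|
| Binary, $\kappa\ge2R$, $3/2\le p<\infty$ | $1/2$ | $1$ | $1$ | $1$ |
| Binary, $\kappa\ge2R$, $p=4/3$ | $1/2$ | $11/12$ | $1$ | $1$ |
| Binary, $\kappa\ge2R$, $p=8/7$ | $1/2$ | $23/28$ | $34/35$ | $1$ |
| $K\ge3$ or $\kappa<2$, any $p$ | $\le1/2$ | $\le3/4$ | $\le7/8$ | $\le15/16$ |

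Theorems 2 and 3 also hold for the OvA objective, which averages $K$ binary objectives. For the upper bound, run $K$ copies in parallel with a divided budget. For the lower bound, use the problem for class 1. With the Euclidean cost and $\kappa\ge2$, OvA therefore reaches error $\tilde O(1/N)$ on its objective in two rounds. For $K\ge3$, the native model cannot do so on its own objective in any constant number of rounds.

## 8 Conclusion

Wasserstein robustness can replace almost all of the interaction that privacy requires, and the transport norm determines exactly how much remains. The native multiclass formulation of Hernandez et al. does not have this benefit.

The results concern the empirical robust objective with fixed numbers of clients and rounds. Algorithm 1 may take time exponential in $P$, and we have not optimized the polynomial factors in $P$ or the logarithms. We do not claim that Theorem 4 is tight. Finding an efficient two-round protocol for the Euclidean cost is a natural next step.

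## Appendix A: Proofs

### A.1 Proof of Lemma 1

Write $\|\cdot\|$ for $\|\cdot\|_q$. Uniform convexity (Hanner, 1956) gives a constant $c_q>0$ such that $2-\|u+u'\|\ge c_q\|u-u'\|^{\bar q}$ for all unit vectors $u,u'$.

Take distinct points of the separated set with $\|w\|\le\|w'\|$. Put $D=\|w-w'\|\ge\ell$, $u'=w'/\|w'\|$ and $v=\|w\|u'-w$. Then
$$w'-w=(\|w'\|-\|w\|)u'+v.$$
If $w\ne0$, let $u=w/\|w\|$. The triangle inequality gives $\|w+w'\|\le\|w\|\|u+u'\|+\|w'\|-\|w\|$. The hinge terms have nonnegative midpoint gaps and $\|w\|\le1/r$, so
$$J(w,w')\ge r\|w\|(2-\|u+u'\|)\ge c_q(r\|v\|)^{\bar q}.$$
If $w=0$, then $v=0$ and the same bound holds.

Flatness gives $J(w,w')\le2\Lambda(\Delta/\ell_0)^{\bar q-1}D^{\bar q}$. A suitable $\ell_0\lesssim\Delta$ therefore ensures $\|v\|\le rD/(8R)$, and hence $\|w'\|-\|w\|\ge D/2$. The whole separated set thus has at most $1+2/(r\ell)$ points. This proves the lemma when $8R\ell>1/2$.

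Otherwise, suppose that both points satisfy $|m_a|\le8R\ell\le1/2$. Then $\langle a,u'\rangle\ge r/2$, so
$$\langle a,w'-w\rangle\ge rD/4-R\|v\|\ge r\ell/8.$$
An interval of length $16R\ell$ contains at most $1+128R/r$ values with this separation. ∎

### A.2 Proof of Lemma 2

The function $b_{U,a}$ is either $(m_a)_+$ or $(-m_a)_+$. It is therefore convex, nonnegative and $R$-Lipschitz. It vanishes at $w_a$, and $U$ has diameter at most $4\ell$. This gives the pointwise bound.

By Cramer's rule and maximality of the volume, each $w\in U$ is an affine combination of the simplex vertices with coefficients in $[-1,1]$. Thus $|m_a(w)|\le(P+1)|m_a(w_a)|$.

If $b_{U,a}(w)>0$, then $m_a(w)$ and $m_a(w_a)$ have opposite signs, and
$$b_{U,a}(w)\le(P+1)\min\{|m_a(w)|,|m_a(w_a)|\}.$$
This minimum is exactly the midpoint gap of $(m_a)_+$ between $w$ and $w_a$. Summing over all vertices $w'$ and averaging over records gives
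$$\operatorname{avg}b_{U,a}(w)\le(P+1)\sum_{w'}J(w,w')\lesssim\Delta^{\bar q-1}\ell.$$
Convexity extends the bound to the convex hull. ∎

### A.3 Proof of Lemma 4

We argue by induction, on the event that all mechanisms meet their accuracy guarantees. Let $D=\|w-w'\|_q$.

In round 1, each query is bounded by $RD$. By (2), the error is $\lesssim DN^{-1/2}=g_1D$.

In round $t\ge2$, the chosen patch has scale $\lesssim\Delta_{t-1}+D$. By Lemma 2, the query $b_{U,a}(\frac{w+w'}2)-b_{U,a}(w)$ is bounded by $RD$ and has mean absolute value $\lesssim g_{t-1}(\Delta_{t-1}+D)$. By Lemma 3, the affine part has error $\lesssim D/N$. The total error is therefore
$$\lesssim\zeta g_{t-1}(\Delta_{t-1}+D)+\frac D{\zeta N}.$$
Since $\zeta=N^{-\beta_t}$ and $(\bar p+1)\beta_t=\bar p\beta_{t-1}$, we have
$$\frac1{\zeta N}=g_t,\qquad\zeta g_{t-1}\Delta_{t-1}=g_t\Delta_t,\qquad\zeta g_{t-1}\le g_t.$$
This proves the error bound.

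Every true target at $w^\circ$ is at least $-N^{-2}$, so $w^\circ$ survives. If $w$ and $w'$ both survive, adding their two targets gives
$$J(w,w')\le2\,\mathrm{err}(w,w')+2\,\mathrm{err}(w',w)+2N^{-2}.$$
Since $g_t\Delta_t=g_t^{\bar p}\ge N^{-2}$, the set $S_t$ is $\Delta_t$-flat. ∎

### A.4 Proof of Theorem 2

For $T=1$, (2) estimates every $F(w)$ with error $\lesssim N^{-1/2}$. For $T\ge2$, each candidate lies in a patch of scale $\ell_0\lesssim\Delta_{T-1}$. By Lemmas 2–4 and (2), its objective is estimated with error
$$\lesssim\frac1N+\zeta g_{T-1}\Delta_{T-1}+\frac{\Delta_{T-1}}{\zeta N}=\frac1N+2N^{-\bar p+(\bar p-1/2)\beta_{T-1}}.$$
The output's objective exceeds $F(w^\circ)$ by at most twice this error. Failures contribute $\lesssim1/N$ in expectation, because $F\le2+R/r$ on $\mathcal B$. ∎

### A.5 An Auxiliary Lemma

Both lower bounds use a form of pointer chasing (Nisan and Wigderson, 1993). We combine it with extraction from private transcripts (McGregor et al., 2010) and the block-source argument (Chor and Goldreich, 1988). The use of hypercontractivity for sparse parities is in the spirit of Gavinsky et al. (2007).

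Let $k$ be the least odd integer above $\frac18\ln N$, and set
$$d_j=(k\lceil\ln^2N\rceil)^{T-j}\quad(0\le j\le T),\qquad L=d_0^3.$$
Then $d_T=1$, $1+\sum_jd_j\le P$ and $k^2d_0\ln N=o(L)$.

For $j\ge1$, divide the coordinates of $\mathbb R^{d_{j-1}}$ into $k$ blocks of size $h=d_j\lceil\ln^2N\rceil$. An *item* $\xi$ of level $j$ consists of a sign $\sigma$ and one coordinate $n_b$ from each block. Define
$$\chi_\xi(u)=\sigma\prod_bu_{n_b},\qquad\alpha_{\xi,t}(u)=\sigma(-1)^{t+1}\Big(\sum_bu_{n_b}-k-1+2t\Big),\quad t\in[k].$$
If a sign vector $z$ has $c$ minus signs among the selected coordinates, the last bracket equals $2(t-c)-1$. Since $k$ is odd,
$$|\alpha_{\xi,t}(z)|\ge1,\qquad\sum_{t=1}^k\operatorname{sign}\alpha_{\xi,t}(z)=\chi_\xi(z).\tag{5}$$

Draw independent uniform *pointers* $z_j\in\{\pm1\}^{d_j}$, and set $X_0=z_0$. For $j\ge1$, fix a positive integer $\nu_j$ with $d_j\nu_j^2\le N$. The *table* $X_j$ has $d_j$ columns of $\nu_j^2$ items each.

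A *null* column consists of independent uniform items. Column $i$ is *planted* if it is conditioned on
$$\sum_{\xi\text{ in column }i}\chi_\xi(z_{j-1})=\nu_jz_{j,i}.\tag{6}$$
For fixed pointers, the summands in a null column are independent fair signs. The probability of (6) is thus independent of the pointers and is $\Omega(1/\nu_j)$.

All columns are independent given the pointers. Client 1 holds the odd tables and client 2 the even tables. Other clients hold fixed data.

**Lemma 5.** *Suppose that all columns are planted and that changing one item changes at most $2k$ records. Let $E$ be an event determined by the tables and pointers of levels below $T$. For any real output $\hat s$ of a private $T$-round protocol,*
$$\Pr[E,\ z_T\hat s\le0]\ge\tfrac12\Pr[E]-o(1/N).$$

*Proof.* By group privacy, the transcript is $(2k,\delta')$-DP with respect to one item, where $\delta'=2ke^{2k}\delta=O(N^{-11/4}\ln N)$.

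*Step 1: one table.* Let $Y$ be the output of any $(2k,\delta')$-DP channel whose only input is $X_j$. We show that the laws of $(z_{j-1},z_j,Y)$ for a planted and a null table are within total variation $o(1/N)$.

We change the columns one at a time. Consider the experiment in which the columns before $i$ are planted and the rest are null. Let $W$ consist of $Y$, the two pointers and all columns other than $i$. Let $\xi_1,\xi_2,\dots$ be the items of column $i$.

Condition on the other columns and on $\xi_{<m}$. Let $Q_\xi$ be the law of $Y$ given $\xi_m=\xi$. Write $\bar Q$ for its average over $\xi$, and put $\rho_\xi=dQ_\xi/d\bar Q$. Then
$$\mathbb E[\chi_{\xi_m}(z_{j-1})\mid W,\xi_{<m}]=\mathbb E_\xi[\rho_\xi(Y)\chi_\xi(z_{j-1})].$$
Privacy gives $Q_\xi\le e^{2k}\bar Q+\delta'$ on every event. Truncating $\rho_\xi$ at $e^{2k}$ therefore changes the right side by at most $\delta'$ in expected absolute value.

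Call the truncated expression $f$. As a function of $z_{j-1}$, it is a multilinear polynomial of degree $k$. Distinct coordinate tuples give distinct monomials, and $\mathbb E_\xi\rho_\xi=1$. Its squared coefficients thus sum to at most $h^{-k}e^{2k}$.

Put $D=d_j\ln N$. The pointers and other columns have joint density at most $N^{d_j}=e^D$ relative to the independent uniform law. Under that law, $z_{j-1}$ is independent of the coefficients of $f$. Hypercontractivity on the uniform cube states that $\|f\|_D\le(D-1)^{k/2}\|f\|_2$ (O'Donnell, 2014, Theorem 9.21). Hence
$$\mathbb E|f|\le(\mathbb E|f|^D)^{1/D}\le e\,(e^2D/h)^{k/2}=N^{-\omega(1)}.$$

Sum these biases over $m$. Jointly with $W$, the signs $\chi_{\xi_m}(z_{j-1})$ are within total variation $\nu_j^2(\delta'+N^{-\omega(1)})$ of fair signs independent of $W$. Planting column $i$ means conditioning on (6), so it changes the law of $W$ by at most $O(\nu_j)$ times this amount. Summing over the columns gives $O(N^{3/2})(\delta'+N^{-\omega(1)})=o(1/N)$.

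*Step 2: the rounds.* Let $\mathsf P_j$ be the experiment in which tables $1,\dots,j$ are planted and later tables are null. Set $\mathsf P_{-1}=\mathsf P_0$. Let $Z_j$ consist of all pointers, the tables below level $j$, and the transcript through round $j$. Let $\tau_j$ be the total variation between its laws under $\mathsf P_j$ and $\mathsf P_{j-1}$, so that $\tau_0=0$.

Let $Y_j$ consist of the tables below level $j-1$, the transcript through round $j-1$, and the round-$j$ message of the holder of $X_j$.

The likelihood of a transcript is a product of one factor per client. The holder of $X_j$ does not hold $X_{j-1}$. Consequently, the conditional law of $X_j$ given $Z_j$ depends only on $Y_j$, and is the same under $\mathsf P_{j-1}$ and $\mathsf P_{j-2}$.

Averaging the planted density of $X_j$ over this conditional law gives the likelihood ratio $\varrho(Y_j,z_{j-1},z_j)$ of $\mathsf P_j$ to $\mathsf P_{j-1}$ on $Z_j$. Thus $\tau_j=\mathbb E_{j-1}(1-\varrho)_+$.

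Under $\mathsf P_{j-2}$, the pair $(z_{j-1},z_j)$ is independent of $(X_j,Y_j)$, and $Y_j$ is a private function of $X_j$. Step 1 gives $\mathbb E_{j-2}(1-\varrho)_+=o(1/N)$.

By the same factorization, the holder's round-$j$ message has the same conditional law given $Z_{j-1}$ under $\mathsf P_{j-1}$ and $\mathsf P_{j-2}$. The two expectations therefore differ by at most $\tau_{j-1}$.

It follows that $\tau_j\le\tau_{j-1}+o(1/N)$, so $\tau_T=o(1/N)$. Under $\mathsf P_{T-1}$, the sign $z_T$ is independent of $E$ and the transcript, and $E$ has the same probability as under $\mathsf P_T$. This proves the lemma. ∎

### A.6 Proof of Theorem 3

All records have label 1. Let $\mathbf e$ be the first coordinate vector. Unused coordinates are zero.

*The privacy floor.* Take all records equal to $r\mathbf e$, except for one equal to $(r\pm\frac12)\mathbf e$. With $\gamma=1/(2GN)$, the two objectives satisfy
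$$F_\pm(w)\ge1\mp\gamma w_1,\qquad F_+(\mathbf e)=1-\gamma,\qquad F_-(0)=1.$$
An output with $w_1\le1/2$ has excess at least $\gamma/2$ for $F_+$. Any other output has excess at least $\gamma/2$ for $F_-$. The datasets are adjacent, so one of these errors has probability at least $1/5$. Hence $\mathcal E_T=\Omega(1/N)$.

We may now assume $e_T<1$, so that $T=1$ or $p=\bar p$. In the construction below, the first $T$ pointers determine a ray. The last pointer determines whether the objective rises or falls along it.

*The records.* For $0\le j<T$, set
$$\nu_j=\Big\lceil\frac{N^{\beta_j}}L\Big\rceil,\qquad D_j=\Big(\frac{\nu_j}{32rkGN}\Big)^{p-1},\qquad\mu_j=\frac{D_j}{4k}.$$
Also set $\nu_T=\lceil\sqrt{\nu_{T-1}}\,\rceil$ and $\mu_T=D_{T-1}/L$. Write $v=(v_0,\dots,v_{T-1})$ with $v_j\in\mathbb R^{d_j}$, and put $u_j=v_j/D_j$.

Encode an affine function $\alpha(v)=c+\langle b,v\rangle$ by the record $a=\frac12(1-c,-b)$. For $s>0$, its loss at $w=s(1,v)$ is
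$$\frac s2\Big(\frac2s-1+\alpha(v)\Big)_+.\tag{7}$$
Use the following functions, each assigned to the holder of its level:

- At level $0$, use $\nu_0$ copies of $\frac12-z_{0,i}v_{0,i}/(16k)$ for each $i$.
- At level $1\le j<T$, use both functions $\pm\mu_j(\alpha_{\xi,t}(u_{j-1})-u_{j,i}/4)$ for each item $\xi$ in column $i$ and each $t$.
- At level $T$, use the single function $\mu_T\alpha_{\xi,t}(u_{T-1})$ for each $\xi$ and $t$.

Since $1\ge D_0\ge D_1\ge\cdots$, each function has $\|(c,b)\|_1\le1$, so its record is admissible. There are $o(N)$ such *hard* records. All other records equal $\omega\mathbf e$, where a fixed $\omega\in[0,1/3]$ is chosen below.

*The ray.* Consider the box defined by $\|u_j-z_j\|_\infty\le1/(4k)$ for all $j<T$. By (5), each hard function has constant sign on this box and absolute value at least $\mu_T/4$. Call its record *active* if that sign is positive. The records $\omega\mathbf e$ are also called active.

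The sum of the active hard functions, divided by $GN$, is an affine function $c_0-\langle\varphi,v\rangle$. By (5) and (6), level $j$ contributes exactly $\nu_jz_{j,i}/(16kGN)$ to $\varphi_{j,i}$.

The only other contribution comes from level $j+1$. For $j+1<T$, its relative size is at most
$$4kd_{j+1}\frac{\nu_{j+1}^2D_{j+1}}{\nu_jD_j}=4kd_{j+1}\frac{\nu_{j+1}^{p+1}}{\nu_j^p}=O(kd_0/L),$$
because $(p+1)\beta_{j+1}\le p\beta_j$. For $j+1=T$, its relative size is at most $16k^2\nu_T^2/(L\nu_{T-1})$. Both bounds are $o(1/k)$. We also have $\|\varphi/2r\|_p^p=o(1/k)$.

By the equality case of Hölder's inequality, $H(v)=2r\|(1,v)\|_q+c_0-\langle\varphi,v\rangle$ is minimized at
$$v^*_{j,i}=\frac{\operatorname{sign}(\varphi_{j,i})\,|\varphi_{j,i}/2r|^{p-1}}{(1-\|\varphi/2r\|_p^p)^{1/q}}=D_j\big(z_{j,i}+o(1/k)\big).$$
This point lies in the box.

Let $\pi$ be the fraction of active records. Keeping only their affine pieces in (3) gives a lower bound on $F$ of the form $\pi$ plus a convex, positively homogeneous function. By the choice of $v^*$, its gradient at $(1,v^*)$ is $\psi\mathbf e$ for some scalar $\psi$. Therefore
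$$F(w)\ge\pi+\psi w_1\qquad\text{for all }w.$$
By (7), equality holds at $w=s(1,v^*)$ whenever $|s-2|\le\mu_T/4$. Consequently,
$$\psi(w_1-2)\ge0\quad\Longrightarrow\quad F(w)-\min F\ge|\psi|\mu_T/4.\tag{8}$$

*The slope.* Let $n_+$ be the number of active hard records. Let $\theta=1-o(1)$ be the fraction of records that are not hard. Evaluating at $s=2$ gives
$$2\psi=\min_{\rm box}H-\frac{n_+}{GN}-2\omega\theta.$$
All level-0 records are active, and exactly one record is active in each pair. By (5) and (6), $n_+$ is thus a deterministic number plus $\nu_Tz_T/2$.

Level $T$ contributes to $H$ an affine function of $u_{T-1}$. Apart from the factor $\mu_T/(GN)$, each coefficient is a sum of $\nu_T^2$ terms bounded by $k^2$. For a null table, these terms are independent given $z_{T-1}$.

By Hoeffding's inequality, all coefficients are within $k^2\nu_T\ln N$ of their null means, except with probability $N^{-\omega(1)}$. Planting multiplies this probability by at most $O(\nu_T)$. Outside this exceptional event, replacing the coefficients by their null means changes $H$ on the box by
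$$O(\mu_Td_0k^2\nu_T\ln N/N)=o(\nu_T/N).$$
With $\gamma=\nu_T/(2GN)$, we obtain
$$2\psi=\Psi-2\omega\theta-\gamma z_T+o(\gamma).$$
Here $\Psi=2r+o(1)$ depends only on the tables and pointers below level $T$, and not on $\omega$.

Some interval of length $\gamma/2$ contains $\Psi$ with probability at least $\gamma/2=\Omega(1/N)$. Let $E$ be this event. Choose $\omega=r+o(1)$ so that $2\omega\theta$ is the midpoint of the interval. On $E$, outside the exceptional event, we have $-z_T\psi\ge\gamma/4$.

Apply Lemma 5 with $\hat s=\hat w_1-2$. Conditional on $E$, the premise of (8) and the bound $|\psi|\ge\gamma/4$ hold with probability at least $1/2-o(1)$. The event $E$ does not involve the protocol's coins. Some dataset therefore has expected excess
$$\Omega(\gamma\mu_T)\ge N^{-p+(p-1/2)\beta_{T-1}}(\ln N)^{-C}.\qquad∎$$

### A.7 Proof of Theorem 4

*A sum of absolute values.* Set $\nu_j=\lceil N^{2^{-j}}/L\rceil$ for $0\le j\le T$. For $u=(u_0,\dots,u_T)$, let $H(u)$ be the sum of these $o(N)$ terms:

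- At level $0$, use $\nu_0$ copies of $|u_{0,i}-z_{0,i}|/4$ for each $i$.
- At level $j\ge1$, use $|\alpha_{\xi,t}(u_{j-1})-u_{j,i}/4|$ for each item $\xi$ in column $i$ and each $t$.
- At client 1, use $\nu_0$ copies of each of $|u_{j,i}-1|$ and $|u_{j,i}+1|$ for every coordinate.

The first two groups together are $\nu_0$-Lipschitz in each coordinate. Because of the third group, clipping $u$ to the cube with coordinates in $[-1,1]$ cannot increase $H$.

Now let $u$ lie in this cube, where the third group is constant. Replacing $u_{j-1}$ by $z_{j-1}$ changes level $j$ by at most
$$kd_j\nu_j^2\|u_{j-1}-z_{j-1}\|_1=o(\nu_{j-1})\|u_{j-1}-z_{j-1}\|_1.$$
After this replacement, (5) and (6) show that level $j$ equals its value at $z$ plus $\frac{\nu_j}4\|u_j-z_j\|_1$. Summing over levels gives, for every $u$,
$$z_Tu_T\le0\quad\Longrightarrow\quad H(u)-H(z)\ge\nu_T/8.\tag{9}$$

We will construct records, a constant $s_0>0$ and a fixed map $u(M)$ such that
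$$F(M)-\min F\ge\frac{s_0}{GNL^2}\big(H(u(M))-H(z)\big).\tag{10}$$
Each term $|\alpha(u)|=|c+\langle b,u\rangle|$ will use two records. Lemma 5, with $E$ the whole space, then combines with (9) and (10) to prove the theorem. In both constructions, unused records have zero features.

*Case $K\ge3$.* Let $s_0=1/(3r)$. Give each client $\lceil2N/5\rceil$ copies of each of the anchors $(\mathbf e/s_0,1)$ and $(-\mathbf e/s_0,2)$. Encode each term by $(x,2)$ and $(-x,2)$, where $x=(-c/L^2,\,b/L)$.

Put $s_1=\langle M_1-M_3,\mathbf e\rangle$ and $s_2=\langle M_3-M_2,\mathbf e\rangle$. Define $u(M)$ by writing $M_3-M_1=(-s_1,s_0u/L)$ on the coordinates in use.

Using only classes 1 and 3 as competitors, the two records of a term have total loss at least
$$2+|\langle M_3-M_1,x\rangle|=2+L^{-2}|s_0\alpha(u)+c(s_1-s_0)|.$$
Also, $F\ge r\phi+\operatorname{avg}\ell_{\rm CS}$ and $\phi\ge s_1+s_2$. The norm and anchors thus contribute at least $V(s_1)+V(s_2)$, where
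$$V(s)=rs+\frac{\lceil2N/5\rceil}N\Big(1-\frac s{s_0}\Big)_+\ge V(s_0)+\frac r5|s-s_0|.$$
This growth absorbs all the terms $c(s_1-s_0)$. Hence $F(M)\ge C_0+s_0H(u)/(GNL^2)$ for a constant $C_0$.

Equality holds at $M_1=s_0\mathbf e$, $M_2=-s_0\mathbf e$ and $M_i=(0,s_0z/L)$ for $i\ge3$. Indeed, take $\lambda=\phi=2s_0$. All the loss bounds above are then tight. Every loss is at most 3 under every label, whereas $\kappa\lambda\ge10/3$, so no label change is active in (1). This proves (10).

*Case $K=2$ and $\kappa<2$.* Fix $s_0\in(1,2)$ with $1+s_0>\kappa s_0$. All labels are 1. Give each client $\lceil Nr/\kappa\rceil$ copies of $\mathbf e$ and $\lceil N/2\rceil$ copies of $\mathbf e/s_0$. Encode each term by $\mathbf e/s_0\pm x$, where $x=(c/L^2,\,b/L)$. Write $w=(s,s_0u/L)$ on the coordinates in use.

For each copy of $\mathbf e$, bound the maximum in (1) below by a convex combination of its two branches. Give the changed labels total weight $Nr/\kappa$ at each client. The terms in $\lambda$ cancel, leaving at least $\frac r\kappa(1+s)$. Together with the copies of $\mathbf e/s_0$, this contributes
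$$V(s)=\frac r\kappa(1+s)+\frac{\lceil N/2\rceil}N\Big(1-\frac s{s_0}\Big)_+.$$
Its slope is at most $-1/20$ below $s_0$ and equals $r/\kappa$ above $s_0$.

The two records of a term have total loss at least
$$1-s/s_0+L^{-2}|s_0\alpha(u)+c(s-s_0)|.$$
There are $o(N)$ terms, so the growth of $V$ absorbs their dependence on $s-s_0$. Again $F(w)\ge C_0+s_0H(u)/(GNL^2)$.

Equality holds at $w=s_0(1,z/L)$ with $\lambda=(1+s_0)/\kappa$. This $\lambda$ is feasible because $\|w\|_q=s_0+o(1)$. Both branches vanish for the copies of $\mathbf e$. Every other record has changed-label loss at most $2+o(1)<\kappa\lambda$. This proves (10) and completes the proof. ∎
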